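\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bigO}{\mathcal{O}}

\begin{document}
\title{Point processes on the unit circle with attractive cores:\\ cluster crystals and weighted universal optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Charlier's point process with antipodal interactions collapses to a single cluster. It is one member of the family
\begin{align*}
\frac{1}{Z_n}\prod_{1\le j<k\le n}e^{-\beta w(\theta_j-\theta_k)}\prod_{j=1}^n d\theta_j,\qquad \beta>0,
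\end{align*}
where the continuous potential $w$ exceeds its finite value $w(0)$ up to some distance, and beyond that distance is, up to a constant, a positive mixture of periodized exponentials. For every such $w$ with $w(0)\neq w(\pi)$, we prove that all minimizers of the energy among probability measures are regular polygons with equal masses. The key is a sharp inequality which extends the optimality of regular polygons to points with arbitrary masses.

Suppose that the optimal number $N$ of vertices is unique and that $w$ is $C^6$ near $0$, with $w''(0)>0$ if $N=1$. For fixed $\beta$, we show that the process forms $N$ equally spaced clusters whose sizes have discrete Gaussian fluctuations, and we find the asymptotics of $Z_n$ and of smooth linear statistics through the constant term. Finally, for integrable soft-core potentials of the same type on the line, with $w(0)>0$ and periodic boundary conditions, we prove that for each $k\geq 1$ the crystal with $k$ particles per site is the unique ground state on a whole interval of densities, when the number of particles is a multiple of $k$ and at least $2k$.
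\end{abstract}

\section{Introduction}

Let $\T=\R/2\pi\Z$, and let $|\theta|\in[0,\pi]$ denote the distance from $\theta\in\T$ to $0$. We study the Gibbs measures
\begin{align}\label{process}
\frac{1}{Z_n}\prod_{1\le j<k\le n}e^{-\beta w(\theta_j-\theta_k)}\prod_{j=1}^n d\theta_j,\qquad \theta_1,\ldots,\theta_n\in\T,
\end{align}
for fixed $\beta>0$ and large $n$. The choice $w(\theta)=-\log|1-e^{i\theta}|$ gives the circular $\beta$-ensemble, whose points spread evenly over the circle. Charlier \cite{Ch} started the study of attractive counterparts with the antipodal potential $w(\theta)=-\log|1+e^{i\theta}|$. He proved that all points then gather in one arc of length $\bigO(n^{-1/2+\epsilon})$, and he obtained precise asymptotics for $Z_n$ by the methods of \cite{McKay,IM}.

In the antipodal model the most likely configurations are evident, since all pairs can minimize $w$ at once. This is no longer so when the points attract at short distances and repel at larger ones. One then expects a \emph{cluster crystal}: a periodic array of sites, each carrying many points \cite{LMGK}. To prove this, one has to minimize the non-convex energy
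\begin{align*}
\cE(\mu)=\iint w(x-y)\,d\mu(x)\,d\mu(y)
\end{align*}
over all probability measures. The number of clusters, their positions and their masses are all unknown. We solve this problem for the following class of potentials, with no perturbative assumption.

\medskip
We call an even continuous function $w:\T\to(-\infty,+\infty]$ \emph{admissible} if $w(0)<\infty$ and there is $r\in(0,\pi]$ such that
\begin{itemize}
\item[(a)] $w(\theta)>w(0)$ for $0<|\theta|\le r$;
\item[(b)] if $r<\pi$, then $w$ is finite on $(r,2\pi-r)$, and there is a non-zero positive measure $\sigma$ on $(0,\infty)$ with
\begin{align}\label{tail}
w(\theta)=w(\pi)+\int\big(\cosh\lambda(\pi-\theta)-1\big)\,d\sigma(\lambda),\qquad r<\theta<2\pi-r.
\end{align}
\end{itemize}
Apart from (a), the shape of the core $|\theta|\le r$ is arbitrary. Condition (b) is the periodic form of complete monotonicity. It implies that $w$ is real analytic with $w''>0$ on $(r,2\pi-r)$. The logarithmic and Riesz kernels
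\begin{align}\label{kernels}
-\log|1-e^{i\theta}|\qquad\mbox{and}\qquad |1-e^{i\theta}|^{-s},\quad s>0,
\end{align}
have the form \eqref{tail} on all of $(0,2\pi)$, by classical integrals, with $d\sigma=\frac{d\lambda}{\lambda\sinh\pi\lambda}$ and $d\sigma=\frac{|\Gamma(s/2+i\lambda)|^2}{\pi\Gamma(s)}d\lambda$ respectively. The antipodal potential is admissible with $r=\pi$. Two families of examples are treated after the general results.

Write
\begin{align*}
\omega_K=\frac1K\sum_{a=0}^{K-1}\delta_{2\pi a/K},\qquad E_K=\cE(\omega_K)=\frac1K\sum_{a=0}^{K-1}w\Big(\frac{2\pi a}{K}\Big).
\end{align*}
Let $\mathcal P_n$ be the set of probability measures on $\T$ supported on at most $n$ points, and let $\mathcal P_\infty$ be the set of all probability measures on $\T$.

\begin{theorem}\label{thm:ground}
Let $w$ be admissible and $n\in\{1,2,\ldots\}\cup\{\infty\}$. Then
\begin{align*}
\min_{\mu\in\mathcal P_n}\cE(\mu)=\min_{K\le n}E_K .
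\end{align*}
The right-hand side is attained by one value of $K$ or by two consecutive values, and these satisfy $K<2\pi/r$. If $w(0)\ne w(\pi)$, the minimizers of $\cE$ on $\mathcal P_n$ are exactly the rotations of the corresponding $\omega_K$. If $w(0)=w(\pi)$, they are the measures in $\mathcal P_n$ carried by a pair of antipodal points.
\end{theorem}

Theorem \ref{thm:ground} comes from the following inequality. It compares an arbitrary weighted configuration with two regular polygons, which depend on the masses but not on the potential.

\begin{theorem}\label{thm:universal}
Let $r\in[0,\pi)$, and let $f$ be a finite function of the form \eqref{tail} on $(r,2\pi-r)$. Put $F_M=\frac1M\sum_{a=1}^{M-1}f(2\pi a/M)$. Let $x_1,\ldots,x_K\in\T$, $K\ge2$, have mutual distances greater than $r$, and let $m_1,\ldots,m_K>0$ have sum $1$. Write
\begin{align}\label{defp}
p:=\sum_{j=1}^K m_j^2=\frac{1-\tau}{M}+\frac{\tau}{M+1},\qquad M\in\{1,\ldots,K-1\},\quad \tau\in[0,1].
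\end{align}
Then
\begin{align}\label{universal}
\sum_{j\ne k}m_jm_kf(x_j-x_k)\ge(1-\tau)F_M+\tau F_{M+1}.
\end{align}
Equality holds if and only if the points are equally spaced and have equal masses, or $K=2$ and the points are antipodal.
\end{theorem}

For instance, the logarithmic kernel gives
\begin{align*}
\prod_{j\ne k}|z_j-z_k|^{m_jm_k}\le M^{\frac{1-\tau}{M}}(M+1)^{\frac{\tau}{M+1}},\qquad |z_1|=\ldots=|z_K|=1 .
\end{align*}
For equal masses this is the classical bound $\prod_{j\neq k}|z_j-z_k|\le K^K$. What matters for us is that the right-hand side of \eqref{universal} is \emph{linear} in $p$ between consecutive polygons. The self-energy $w(0)p$ of the clusters is linear too, so the resulting lower bound for $\cE$ is smallest at a polygon.

\medskip
We now turn to the point process, under the following assumption.
\begin{itemize}
\item[(H)] The potential $w$ is admissible and $C^6$ near $0$, and $K\mapsto E_K$ has a unique minimizer $N$. If $N=1$, then $w''(0)>0$.
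\end{itemize}
Put $t_a=2\pi a/N$ for $a=0,\ldots,N-1$. There is at most one way of writing
\begin{align}\label{coordinates}
\theta_j=U+t_{a_j}+\xi_j,\qquad U\in[0,\tfrac{2\pi}{N}),\quad |\xi_j|<\tfrac{\pi}{2N},\quad \sum_{j=1}^n\xi_j=0.
\end{align}
(For two such representations, $\xi_j-\xi_j'$ would be independent of $j$, and hence zero.) Let $\mathcal A_n$ be the event that \eqref{coordinates} exists. On $\mathcal A_n$, define
\begin{align*}
n_a=\#\{j:a_j=a\},\qquad \nu_a=n_a-\frac nN,\qquad y_a=\sum_{j:\,a_j=a}\xi_j .
\end{align*}

\begin{theorem}\label{thm:prob}
Assume {\rm (H)} and fix $\beta>0$. For each $\epsilon\in(0,\frac12)$ there is $c>0$ such that, for all large $n$,
\begin{align*}
\PP\Big(\mathcal A_n\mbox{ occurs},\ \max_j|\xi_j|\le n^{-\frac12+\epsilon},\ \max_a|\nu_a|\le n^{\epsilon}\Big)\ge1-e^{-cn^{2\epsilon}}.
\end{align*}
\end{theorem}

To describe the fluctuations, let $w^{(i)}_{ab}=w^{(i)}(t_a-t_b)$ and $\kappa_i=\frac1N\sum_aw^{(i)}(t_a)$. Note that $\kappa_2>0$ by (a), (b) and (H). Let
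\begin{align*}
H=\Big\{y\in\R^N:\sum_ay_a=0\Big\},\qquad \Gamma_n=H\cap\Big(\Z-\frac nN\Big)^N,
\end{align*}
and define, for $\nu,y\in H$,
\begin{align}\label{defQ}
Q(\nu,y)=\sum_{a,b}\Big[w^{(0)}_{ab}\nu_a\nu_b+2w^{(1)}_{ab}y_a\nu_b+\tfrac12w^{(2)}_{ab}(y_a-y_b)^2\Big].
\end{align}
We will show that (H) forces $Q$ to be positive definite on $H\times H$. Hence
\begin{align*}
\Theta_n=\sum_{\nu\in\Gamma_n}\int_He^{-\frac\beta2Q(\nu,y)}dy
\end{align*}
is finite, where $dy$ is the Euclidean measure on $H$, and $\Theta_n=1$ if $N=1$. After the integration in $y$, it is a theta series that depends only on $n$ modulo $N$.

\begin{theorem}\label{thm:main}
Assume {\rm (H)} and fix $\beta>0$. As $n\to\infty$,
\begin{align}\label{Zn}
Z_n=e^{-\frac\beta2(n^2E_N-nw(0))}N^n\bigg(\frac{2\pi}{\beta\kappa_2n}\bigg)^{\frac{n-N}{2}}\bigg(\frac Nn\bigg)^{N-\frac32}(2\pi)^{\frac{3-N}{2}}e^{-\frac{\kappa_4}{4\beta\kappa_2^2}}\,\Theta_n\,\big(1+o(1)\big).
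\end{align}
Conditionally on $\mathcal A_n$, the following hold.
\begin{itemize}
\item[(i)] $U$ is uniform on $[0,\frac{2\pi}{N})$ and independent of $(\nu,y)$.
\item[(ii)] The total variation distance between the law of $(\nu,y)$ and the law with density $\Theta_n^{-1}e^{-\frac\beta2Q}$ on $\Gamma_n\times H$ tends to $0$.
\item[(iii)] For $g\in C^2(\T)$, with an error that tends to $0$ in probability,
\begin{align}\label{linear}
\sum_{j=1}^ng(\theta_j)=\sum_{a=0}^{N-1}\bigg[\Big(\frac nN+\nu_a\Big)g(U+t_a)+y_a\,g'(U+t_a)+\frac{g''(U+t_a)}{2N\beta\kappa_2}\bigg]+o(1).
\end{align}
\end{itemize}
\end{theorem}

For the antipodal potential, $N=1$, $\kappa_2=\frac14$ and $\kappa_4=\frac18$. Then \eqref{Zn} is the formula for $Z_n$ in \cite[Theorem 1.3]{Ch}, without its rate of convergence, and \eqref{linear} reads $\sum_jg(\theta_j)=ng(U)+\frac2\beta g''(U)+o(1)$. A Gaussian term of order $\sqrt n$, as described in \cite{Ch}, appears if one expands around the point $\theta_n=U+\xi_n$ rather than around the center $U$ of the cluster.

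\paragraph{Image interactions.} The antipodal process is interpreted in \cite{Ch} as a repulsion between the points and their images under a half turn. The case of a reflection is treated in \cite{Ch2}. The remaining isometries of the circle are the other rotations. If $f$ is one of the kernels \eqref{kernels} and $\alpha\in(0,\pi]$, then
\begin{align*}
w_\alpha(\theta)=\tfrac12\big(f(\theta-\alpha)+f(\theta+\alpha)\big)
\end{align*}
is admissible with $r=\alpha$. Indeed, (a) follows from the strict convexity of $f$ on $(0,2\pi)$, and (b) holds with $d\sigma$ replaced by $\cosh(\lambda\alpha)d\sigma$. For the logarithmic kernel, \eqref{process} becomes
\begin{align}\label{rotated}
\frac1{Z_n}\prod_{j\ne k}|e^{i\theta_j}-qe^{i\theta_k}|^{\beta/2}\prod_{j=1}^nd\theta_j,\qquad q=e^{i\alpha}.
\end{align}
Let $a_*\approx2.174$ be the point of $(0,2\pi)$ at which $\chi(a)=a^{-1}\log(2\sin\frac a2)$ is maximal. Let $\alpha_K$ be the solution of $\chi(K\alpha)=\chi((K+1)\alpha)$ in $(\frac{a_*}{K+1},\frac{a_*}{K})$. Thus $\alpha_1=\frac\pi2$, $\alpha_2\approx0.894$ and $\alpha_3\approx0.630$.

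\begin{corollary}\label{cor:rotated}
For every $\alpha\in(0,\pi]$ and all $z_1,\ldots,z_n$ on the unit circle,
\begin{align}\label{qSchur}
\prod_{j,k=1}^n|z_j-qz_k|\le\max_{1\le K\le n}|1-q^K|^{n^2/K}.
\end{align}
Theorems \ref{thm:prob} and \ref{thm:main} apply to \eqref{rotated} whenever $\alpha\notin\{\alpha_1,\alpha_2,\ldots\}$. There is one cluster if $\alpha>\frac\pi2$, and there are $N\ge2$ clusters if $\alpha_N<\alpha<\alpha_{N-1}$.
\end{corollary}

\paragraph{Soft-core potentials on the line.} Let $\phi:\R\to\R$ be even, continuous and integrable. Suppose that, for some $r>0$,
\begin{align}\label{soft}
\begin{split}
&\phi(x)\ge\phi(0)>0\ \mbox{ for }|x|\le r,\\
&\phi\mbox{ is completely monotone on }(r,\infty).
\end{split}
\end{align}
The basic example is $\phi(x)=\min(1,|x|^{-s})$ with $s>1$. Let $\phi_L(x)=\sum_{l\in\Z}\phi(x+lL)$. We will see that $\theta\mapsto\phi_L(L\theta/2\pi)$ is admissible for every $L>2r$. Theorem \ref{thm:ground} therefore identifies, on all these circles, the infinite-density ground states in the sense of S\"ut\H{o} \cite{Suto}.

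The method also works at finite density, where the masses of the clusters must be integers. The function $e(\ell)=\ell\sum_{l\in\Z}\phi(l\ell)$ has a unique minimizer $\ell_*$ on $(r,\infty)$; see Section \ref{sec:ground}. In the basic example, $\ell_*^s=2(s-1)\zeta(s)$.

\begin{theorem}\label{thm:plateau}
Let $\phi$ be as above. There is $\delta>0$, depending only on $\phi$, with the following property. Let $k\ge1$ and $K\ge2$ be integers, let $n=kK$, and suppose that
\begin{align*}
\Big|\frac nL\,\ell_*-k\Big|\le\delta.
\end{align*}
Then the minimizers of $\sum_{i<j}\phi_L(x_i-x_j)$ on $(\R/L\Z)^n$ are exactly the configurations with $k$ points on each of $K$ equally spaced sites.
\end{theorem}

Since $\delta$ depends on neither $k$ nor $K$, this covers arbitrarily large systems and a positive proportion of all densities.

\paragraph{Other point processes and earlier work.} Cluster crystals were predicted from density functional theory, see \cite{LMGK}, and a sequence of zero-temperature phases with integer occupation numbers was described in \cite{NL}. Ventevogel and Nijboer \cite{VN} had shown that equal spacing is not optimal at high density for the potential $(1+x^4)^{-1}$. S\"ut\H{o} \cite{Suto} proved that high-density ground states are non-uniform when the Fourier transform of the potential has a negative part. He identified them for penetrable spheres \cite{Suto} and for a class of finite-range potentials on the line \cite{Suto2}.

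The closest result we know for potentials of infinite range is due to Edwin \cite{Edwin}. For $(1+x^{s})^{-1}$, with $s>2$ an even integer, he proved that a cluster crystal with one particular lattice spacing is a ground state on the line. This gives a discrete sequence of densities. His potentials do not satisfy \eqref{soft}, so neither result contains the other. In Theorem \ref{thm:ground}, the length of the circle need not be a multiple of the preferred spacing, and in Theorem \ref{thm:plateau} the density ranges over intervals.

For a fixed number of equal masses, the optimality of regular polygons for large classes of potentials is classical \cite{FT,CK}; the term ``universal optimality'' is from \cite{CK}. The piecewise linear form of \eqref{universal} resembles Bollob\'as's inequality between clique densities of graphs \cite{Bo}. Our proof uses the Markov property of the exponential kernel, which also underlies Kac's gas \cite{Kac} and the formula for the magnitude of a subset of the line \cite{LW}. The mass transfer argument by which we separate the clusters is standard; see \cite{Bj,MS}. Theta functions and discrete Gaussian occupation numbers are familiar from multi-cut $\beta$-ensembles \cite{BG}. There the cuts are created by an external potential, whereas the clusters of \eqref{process} break the rotational symmetry spontaneously.

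\paragraph{Conclusion.} The single cluster of the antipodal process is the case $N=1$ of a general crystallization phenomenon. The following questions are not answered here.
\begin{itemize}
\item What are the ground states at densities between the intervals of Theorem \ref{thm:plateau}?
\item Does \eqref{universal} hold for all completely monotone functions of the squared chordal distance?
\item Is there a version of Theorem \ref{thm:ground} for strictly decreasing potentials such as $e^{-x^4}$?
\end{itemize}

\section{Preliminary lemmas}\label{sec:prelim}

Let $L>0$, let $x_1<\ldots<x_K<x_1+L$, and let $m_1,\ldots,m_K>0$. For $\mu=\sum_jm_j\delta_{x_j}$ and $\lambda>0$, put
\begin{align*}
G_\lambda(\mu)=\sum_{j,k=1}^Km_jm_k\sum_{l\in\Z}e^{-\lambda|x_j-x_k+lL|}.
\end{align*}
We extend the indices to $\Z$ by $x_{j+K}=x_j+L$ and $m_{j+K}=m_j$. The first lemma is a change of variables after which the atoms no longer interact.

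\begin{lemma}\label{lemma:identity}
There is a $K$-periodic sequence $v_j>0$ such that
\begin{align}\label{identity}
\sum_{j=1}^Kv_j=\frac{\lambda L}{2},\qquad G_\lambda(\mu)=\sum_{j=1}^Km_j^2\coth v_j,
\end{align}
and
\begin{align}\label{gaps}
e^{\lambda(x_{j+1}-x_j)}=e^{v_j+v_{j+1}}\,\frac{m_j\sinh v_{j+1}}{m_{j+1}\sinh v_j}.
\end{align}
\end{lemma}

\begin{proof}
Let $A_j=\sum_{i<j}m_ie^{-\lambda(x_j-x_i)}$, where $i$ runs over all integers less than $j$. This sequence is positive and $K$-periodic, and
\begin{align}\label{recursion}
e^{\lambda(x_{j+1}-x_j)}=\frac{A_j+m_j}{A_{j+1}}.
\end{align}
Define $v_j$ by $e^{2v_j}=(A_j+m_j)/A_j$. The product of \eqref{recursion} over a period gives the first identity in \eqref{identity}. By periodicity, $G_\lambda(\mu)=\sum_{j=1}^Km_j(m_j+2A_j)$. Since $m_j+2A_j=m_j\coth v_j$, this gives the second identity. Finally, \eqref{gaps} follows by substituting
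\begin{align*}
A_j=\frac{m_je^{-v_j}}{2\sinh v_j},\qquad A_j+m_j=\frac{m_je^{v_j}}{2\sinh v_j}
\end{align*}
in \eqref{recursion}.
\end{proof}

For $b>0$ and $v\ge0$, define
\begin{align}\label{defphi}
\varphi(v)=\frac{\sinh v\cosh b}{\cosh(v-b)}=\cosh^2b\,\big(\tanh(v-b)+\tanh b\big).
\end{align}
Then $\varphi(0)=0$, and $1/\varphi(v)=\coth v-\tanh b$ for $v>0$.

\begin{lemma}\label{lemma:tanh}
Let $\Lambda>0$, and let $v$ maximize $\sum_{j=1}^K\varphi(v_j)$ subject to $v_j\ge0$ and $\sum_jv_j=\Lambda$. Then either the non-zero $v_j$ are all equal, or there are exactly two of them and $\Lambda=2b$. In both cases the maximum equals $k\varphi(\Lambda/k)$, where $k$ is the number of non-zero entries.
\end{lemma}

\begin{proof}
The derivative $\varphi'(v_j)=\cosh^2b/\cosh^2(v_j-b)$ takes the same value at all non-zero entries of a maximizer. These entries therefore belong to $\{b-u,b+u\}$ for some $u\ge0$.

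Suppose that they are not all equal. Then $u>0$ and both values occur. Since $\varphi(b-u)+\varphi(b+u)=2\varphi(b)$, replacing one pair $(b-u,b+u)$ by $(b,b)$ gives another maximizer. All its non-zero entries must equal $b$, by the first paragraph. Hence there is no third non-zero entry, $\Lambda=2b$, and the maximum is $2\varphi(\Lambda/2)$.
\end{proof}

\begin{lemma}\label{lemma:chord}
Let $L=2\pi$, $K\ge2$ and $\sum_jm_j=1$, and let $p,M,\tau$ be as in \eqref{defp}. For every $\lambda>0$,
\begin{align}\label{chord}
G_\lambda(\mu)\ge(1-\tau)G_\lambda(\omega_M)+\tau G_\lambda(\omega_{M+1}).
\end{align}
If equality holds, then $\mu$ is a rotation of $\omega_K$, or $K=2$ and $x_2-x_1=\pi$.
\end{lemma}

\begin{proof}
Put $\Lambda=\pi\lambda$ and $\gamma(x)=x\coth(\Lambda x)$. Summing a geometric series gives $G_\lambda(\omega_k)=\gamma(1/k)$. With $u=\Lambda x$, we have
\begin{align*}
\gamma'(x)=\coth u-\frac{u}{\sinh^2u},\qquad \gamma''(x)=\frac{2\Lambda(u\coth u-1)}{\sinh^2u}>0 .
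\end{align*}
Thus $\gamma'$ increases from $0$ to $1$ on $(0,\infty)$. The secant of $\gamma$ through $\frac1{M+1}$ and $\frac1M$ can therefore be written as $x\mapsto c+x\tanh b$ with $b>0$, and the right-hand side of \eqref{chord} equals $c+p\tanh b$.

Take this $b$ in \eqref{defphi}. No number $1/k$ lies strictly between $\frac1{M+1}$ and $\frac1M$, so convexity gives
\begin{align}\label{integers}
\frac{1}{k\varphi(\Lambda/k)}=\gamma\Big(\frac1k\Big)-\frac{\tanh b}{k}\ge c,\qquad k=1,2,\ldots
\end{align}
Using Lemma \ref{lemma:identity}, then the Cauchy--Schwarz inequality, and then Lemma \ref{lemma:tanh} with \eqref{integers}, we obtain
\begin{align*}
G_\lambda(\mu)-p\tanh b=\sum_{j=1}^K\frac{m_j^2}{\varphi(v_j)}\ge\frac1{\sum_j\varphi(v_j)}\ge c.
\end{align*}
This is \eqref{chord}.

If equality holds, then $m_j$ is proportional to $\varphi(v_j)$, and $v$ is a maximizer in Lemma \ref{lemma:tanh}. If all $v_j$ are equal, then so are the masses, and by \eqref{gaps} so are the gaps. Otherwise $K=2$ and $v_1+v_2=2b$. In that case $m_j$ is proportional to $\sinh v_j$ by \eqref{defphi}, and \eqref{gaps} gives $\lambda(x_2-x_1)=v_1+v_2=\pi\lambda$.
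\end{proof}

\section{Proof of Theorems \ref{thm:ground}, \ref{thm:universal} and \ref{thm:plateau}}\label{sec:ground}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
Let $\mu=\sum_jm_j\delta_{x_j}$. For $0\le x\le2\pi$,
\begin{align}\label{periodized}
\sum_{l\in\Z}e^{-\lambda|x+2\pi l|}=\frac{\cosh\lambda(\pi-x)}{\sinh\pi\lambda}.
\end{align}
Hence \eqref{tail} gives
\begin{align}\label{mixture}
\sum_{j\ne k}m_jm_kf(x_j-x_k)=(1-p)f(\pi)+\int\Big[\sinh(\pi\lambda)G_\lambda(\mu)-p\cosh(\pi\lambda)-(1-p)\Big]d\sigma(\lambda).
\end{align}
The $K$ gaps between the points exceed $r$, so $\frac{2\pi}{M+1}\ge\frac{2\pi}{K}>r$. Thus \eqref{mixture} also applies to $\omega_M$ and $\omega_{M+1}$, and all three integrals converge absolutely. The terms that are affine in $p$ cancel by \eqref{defp}. The difference between the two sides of \eqref{universal} is therefore
\begin{align*}
\int\sinh(\pi\lambda)\Big[G_\lambda(\mu)-(1-\tau)G_\lambda(\omega_M)-\tau G_\lambda(\omega_{M+1})\Big]d\sigma(\lambda).
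\end{align*}
Lemma \ref{lemma:chord} now gives \eqref{universal} and, since $\sigma\ne0$, the necessity of the conditions for equality. Equality is clear for $\omega_K$. For two antipodal points, both sides equal $(1-p)f(\pi)$.
\end{proof}

Let $w$ be admissible. We call a probability measure \emph{separated} if distinct points of its support are at distance greater than $r$. For a separated $\mu$ with $K\ge2$ atoms, adding $w(0)p$ to both sides of \eqref{universal} yields
\begin{align}\label{Echord}
\cE(\mu)\ge(1-\tau)E_M+\tau E_{M+1}.
\end{align}

\begin{proof}[Proof of Theorem \ref{thm:ground}]
The set $\mathcal P_n$ is weakly compact and $\cE$ is lower semicontinuous, so there is a minimizer $\mu$. Its energy is at most $w(0)$. As $w$ is bounded below, $w(x-y)$ is integrable with respect to $\mu\otimes\mu$.

We first show that $\mu$ is separated. Suppose that its support contains $x,y$ with $0<|x-y|\le r$. Let $\mu_1,\mu_2$ be the normalized restrictions of $\mu$ to small disjoint arcs around $x$ and $y$. For small $|s|$, the measure $\mu+s(\mu_1-\mu_2)$ belongs to $\mathcal P_n$. Its energy is a quadratic polynomial in $s$ with leading coefficient
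\begin{align*}
\cE(\mu_1)+\cE(\mu_2)-2\iint w(x'-y')\,d\mu_1(x')\,d\mu_2(y').
\end{align*}
As the arcs shrink, this tends to $2w(0)-2w(x-y)\in[-\infty,0)$. This contradicts minimality.

So $\mu$ has $K\le n$ atoms, with $K<2\pi/r$. If $K=1$, it is a rotation of $\omega_1$. If $K\ge2$, then $\omega_M,\omega_{M+1}\in\mathcal P_n$, so equality must hold in \eqref{Echord}. Thus $\mu$ is a rotation of $\omega_K$, or it consists of two antipodal atoms. In the latter case $\cE(\mu)=pw(0)+(1-p)w(\pi)$ with $\frac12\le p<1$. If $w(0)\ne w(\pi)$, this can be minimal only for $p=\frac12$, that is, for equal masses.

If $w(0)=w(\pi)$, then (a) and (b) show that $w\ge w(0)$, with equality exactly at $0$ and $\pi$. The description of the minimizers in this case follows.

Finally, if $K$ is optimal, then $\omega_K$ is a minimizer, so $K<2\pi/r$. If $r=\pi$, this leaves only $K=1$. If $r<\pi$, then on this range $E_K$ is a strictly convex function of $1/K$, by \eqref{mixture} and the strict convexity of $\gamma$. Hence at most two values of $K$ are optimal, and they are consecutive.
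\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rotated}]
For the logarithmic $w_\alpha$, we have $\cE(\mu)=-\iint\log|e^{ix}-qe^{iy}|\,d\mu(x)d\mu(y)$ and $E_K=-\frac1K\log|1-q^K|$. So \eqref{qSchur} is Theorem \ref{thm:ground} applied to the empirical measure of the $z_j$.

For $K<2\pi/\alpha$ we have $E_K=-\alpha\chi(K\alpha)$. The function $a^2\chi'(a)=\frac a2\cot\frac a2-\log(2\sin\frac a2)$ has derivative $-a/(4\sin^2\frac a2)<0$. It is positive near $0$ and negative at $\pi$. Thus $\chi$ increases strictly on $(0,a_*]$ and decreases strictly on $[a_*,2\pi)$, with $a_*<\pi$. It follows that $\alpha_K$ is well defined, and that $E_{K+1}-E_K$ has the sign of $\alpha-\alpha_K$ whenever $(K+1)\alpha<2\pi$. This determines $N$. Since $w_\alpha$ is smooth near $0$ and $w_\alpha''(0)>0$, assumption (H) holds.
\end{proof}

We turn to the potentials \eqref{soft}. By Bernstein's theorem,
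\begin{align*}
\phi(x)=\int e^{-\lambda x}d\sigma(\lambda),\qquad x>r,
\end{align*}
for a positive measure $\sigma$. It has no atom at $0$ because $\phi$ is integrable, and it is non-zero because $\phi(r)>0$. Let $L>2r$. On $[-r,r]$, the function $\phi_L-\phi$ is even and strictly convex, so
\begin{align}\label{coreL}
\phi_L(x)>\phi_L(0),\qquad 0<|x|\le r.
\end{align}
Together with \eqref{periodized}, this shows that $\theta\mapsto\phi_L(L\theta/2\pi)$ is admissible.

For $\ell>r$, write $v=\lambda\ell/2$. Then
\begin{align}\label{eprime}
\frac{e(\ell)}{\ell}=\phi(0)+\int(\coth v-1)\,d\sigma,\qquad e'(\ell)=\phi(0)-\int\Big(1-\coth v+\frac{v}{\sinh^2v}\Big)d\sigma.
\end{align}
The function $e$ is smooth on $(r,\infty)$, since $e(\ell)/\ell$ is a convergent Laplace transform there. The last integrand in \eqref{eprime} decreases strictly to $0$ as $v\to\infty$. So $e$ is strictly convex and $e'(\infty)=\phi(0)>0$. Moreover, this integrand exceeds $e^{-2v}$: with $u=1-e^{-2v}$, this is the inequality $-\log(1-u)>u+u^2/2$. Hence $e'(r+)<\phi(0)-\phi(r)\le0$. Thus $e$ has a unique minimizer $\ell_*>r$, and $e'(\ell_*)=0$.

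\begin{proof}[Proof of Theorem \ref{thm:plateau}]
Put $\ell=L/K$. For $\delta\le\frac12$, the hypothesis gives $|\ell-\ell_*|\le2\ell_*\delta/k$. We take $\delta$ so small that $\ell$ stays in a fixed compact subinterval of $(r,\infty)$. In particular $L>2r$.

Consider a minimizer, with distinct sites $x_1,\ldots,x_J$ and multiplicities $m_1,\ldots,m_J$. Up to a positive factor and an additive constant, its energy is
\begin{align*}
\mathcal H=\sum_{i,j=1}^Jz_iz_j\phi_L(x_i-x_j),\qquad z_j=\frac{m_j}{k},\qquad\sum_jz_j=K.
\end{align*}
Suppose that two sites are at distance at most $r$. By \eqref{coreL}, $\mathcal H$ is a strictly concave function of the mass moved from one to the other. One of the two ways of merging these sites then lowers $\mathcal H$, and merging keeps the multiplicities integral. So all distances exceed $r$.

Lemma \ref{lemma:identity}, applied to $\mu=\sum_jz_j\delta_{x_j}$, now gives numbers $v_j=v_j(\lambda)$ with
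\begin{align}\label{Hsplit}
\mathcal H=\phi(0)\sum_jz_j^2+\int\sum_jz_j^2(\coth v_j-1)\,d\sigma,\qquad\sum_jv_j=Kv=v\sum_jz_j.
\end{align}
For $z>0$, define
\begin{align*}
\psi_v(z)=\min_{u>0}\Big[z^2(\coth u-1)+\frac{u}{\sinh^2v}\Big].
\end{align*}
The minimum is attained only where $\sinh u=z\sinh v$. Hence $\psi_v(0+)=0$ and $\psi_v'(z)=2z(\coth u-1)$, which gives
\begin{align}\label{psi}
\frac{\psi_v(z)}{z}=2\int_0^1\Big(\sqrt{s^2z^2+(\sinh v)^{-2}}-sz\Big)ds.
\end{align}
By \eqref{Hsplit} and the definition of $\psi_v$,
\begin{align}\label{Hlower}
\mathcal H\ge\sum_jz_jh(z_j),\qquad h(z)=\phi(0)z+\int\Big(\frac{\psi_v(z)}{z}-\frac{v}{\sinh^2v}\Big)d\sigma.
\end{align}
The integral converges by \eqref{eprime}, since $0\le\psi_v(z)\le z^2(\coth v-1)+v/\sinh^2v$.

At $z=1$ the minimizing $u$ is $v$. Comparing with \eqref{eprime}, we find $h(1)=e(\ell)/\ell$ and $h'(1)=e'(\ell)$. The second derivative of \eqref{psi} in $z$ is positive, and it is bounded below by a positive constant when $z\le2$ and $v$ lies in a compact subset of $(0,\infty)$. So $h$ is convex, and there is $c>0$, depending only on $\phi$, such that
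\begin{align*}
h(z)\ge h(1)+e'(\ell)(z-1)+c(z-1)^2,\qquad0<z\le2.
\end{align*}
Since $e'(\ell_*)=0$, we have $|e'(\ell)|<c/k$ if $\delta$ is small enough, independently of $k$ and $K$. Then $h(z)>h(1)$ whenever $z\le2$ and $|z-1|\ge1/k$. By convexity, the same holds for $z>2$.

Each $z_j$ is a multiple of $1/k$, so \eqref{Hlower} gives $\mathcal H\ge Kh(1)=K\sum_l\phi(l\ell)$. This is the value of $\mathcal H$ for the crystal. Equality forces $z_j=1$ for all $j$, and then $v_j=v$ for all $j$ and $\sigma$-almost every $\lambda$. By \eqref{gaps}, the sites are equally spaced.
\end{proof}

\section{Proof of Theorems \ref{thm:prob} and \ref{thm:main}}

We assume (H), and write $|\cdot|$ for the Euclidean norm of a vector. For a small $\delta\in(0,\frac1{2N})$ to be chosen below, define
\begin{align*}
\mathcal B_n=\Big\{\mathcal A_n\mbox{ occurs},\ \max_j|\xi_j|\le\delta,\ \max_a|\nu_a|\le\delta n\Big\}.
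\end{align*}
We suppose first that $w$ is bounded, and remove this restriction at the end. By Theorem \ref{thm:ground}, the minimizers of $\cE$ are the rotations of $\omega_N$. (The case $w(0)=w(\pi)$ is excluded by (H), since both $E_1$ and $E_2$ would be minimal.) Let $V=w*\omega_N$. This function is even and $\frac{2\pi}N$-periodic, with $V(0)=E_N$ and $V^{(i)}(0)=\kappa_i$.

\paragraph{Non-degeneracy.} We claim that
\begin{align}\label{strict}
V(x)>V(0)\qquad\mbox{for }x\notin\{t_0,\ldots,t_{N-1}\}.
\end{align}
Suppose first that $0<|x-t_a|\le r$ for some $a$. Moving the atom at $t_a$ to $x$ changes the energy of $\omega_N$ by
\begin{align*}
\frac2N\big(V(x)-V(0)\big)+\frac2{N^2}\big(w(0)-w(x-t_a)\big).
\end{align*}
This is non-negative and its second term is negative, which gives \eqref{strict}. Otherwise, $(1-s)\omega_N+s\delta_x$ is separated. For small $s>0$, it satisfies \eqref{defp} with $M=N$ and $\tau=2(N+1)s+\bigO(s^2)$. Its energy is $E_N+2s(V(x)-V(0))+\bigO(s^2)$. So \eqref{Echord} gives
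\begin{align*}
V(x)-V(0)\ge(N+1)(E_{N+1}-E_N)>0 .
\end{align*}

Next let $N\ge2$ and $\nu,y\in H$. For small $s$, the measure $\frac1N\sum_a(1+s\nu_a)\delta_{t_a+sy_a}$ is separated and has $p=\frac1N+s^2|\nu|^2/N^2$. Since $\sum_bw^{(1)}_{ab}=0$, Taylor's formula shows that its energy is $E_N+s^2Q(\nu,y)/N^2+\bigO(s^3)$. Applying \eqref{Echord} with $M=N-1$, we find
\begin{align*}
Q(\nu,y)\ge N(N-1)(E_{N-1}-E_N)|\nu|^2.
\end{align*}
Thus $Q(\nu,y)>0$ if $\nu\ne0$. Also $Q(0,y)>0$ for $y\in H\setminus\{0\}$, because $w^{(2)}_{ab}>0$ for $a\ne b$. Hence $Q$ is positive definite on $H\times H$.

\paragraph{Localization.} We show that for every fixed $\delta$ there is $c>0$ such that, for large $n$,
\begin{align}\label{local}
\PP(\mathcal B_n)\ge1-e^{-cn}.
\end{align}
By \eqref{strict}, there is $\rho>0$ such that $V\ge V(0)+4\rho$ at all points whose distance from $\{t_0,\ldots,t_{N-1}\}$ is at least $\delta/2$. Let $\mathcal U$ be the set of probability measures $\mu$ for which there is $u\in\T$ with
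\begin{align*}
\|w*\mu-V(\cdot-u)\|_\infty<\rho,\qquad\mu\big(\{x:|x-u-t_a|<\tfrac\delta2\}\big)>\frac{1-\delta}{N}\quad\mbox{for all }a.
\end{align*}
This set is weakly open and contains all minimizers. By compactness, $\cE\ge E_N+2c_1$ outside $\mathcal U$, for some $c_1>0$.

With $\mu_n=\frac1n\sum_j\delta_{\theta_j}$, the density \eqref{process} is $Z_n^{-1}\exp(-\frac\beta2(n^2\cE(\mu_n)-nw(0)))$. If $n$ is large and each $\theta_j$ lies in a small fixed arc around $2\pi j/N$, then $\cE(\mu_n)\le E_N+c_1$. These configurations have Lebesgue measure $e^{\bigO(n)}$. Therefore
\begin{align*}
\PP(\mu_n\notin\mathcal U)\le e^{-\beta c_1n^2/2+\bigO(n)}.
\end{align*}

Given the other points, $\theta_j$ has density proportional to $e^{-\beta nW_j}$, where $W_j(x)=\frac1n\sum_{k\ne j}w(x-\theta_k)$. Since $w$ is uniformly continuous, $W_j\le\min W_j+\rho/2$ on an arc of fixed length. Hence
\begin{align*}
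\PP\big(W_j(\theta_j)>\min W_j+\rho\mbox{ for some }j\big)=\bigO(ne^{-\beta\rho n/2}).
\end{align*}
Outside these two events, $V(\theta_j-u)\le V(0)+3\rho+\bigO(n^{-1})$ for every $j$. So every point lies within $\delta/2$ of some $u+t_a$, and each of these $N$ arcs contains more than $(1-\delta)n/N$ points. Shifting $u$ by the mean displacement of the points shows that $\mathcal B_n$ occurs. This proves \eqref{local}.

\paragraph{Expansion of the energy.} We work on $\mathcal B_n$. The energy does not depend on $U$, so we take $U=0$. Let $\delta$ be so small that $w$ is $C^6$ within distance $2\delta$ of every $t_a$. The constants in this step do not depend on $\delta$ or $n$.

Put $\eta_j=\xi_j-y_{a_j}/n_{a_j}$, so that the $\eta_j$ sum to zero in each cluster. Define $R$ by
\begin{align}\label{defR}
n^2\big(\cE(\mu_n)-E_N\big)=\kappa_2n|\eta|^2+Q(\nu,y)+R.
\end{align}
With $\Delta=n(\mu_n-\omega_N)$, the left-hand side equals $2n\sum_j(V(\xi_j)-V(0))+\cE(\Delta)$. The first of these terms is
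\begin{align}\label{onebody}
\kappa_2n|\eta|^2+\kappa_2\sum_a\frac n{n_a}y_a^2+\frac{\kappa_4}{12}\,n\sum_j\xi_j^4+\bigO\Big(n\sum_j\xi_j^6\Big).
\end{align}
For the second, put
\begin{align*}
S_{0,a}=\nu_a,\qquad S_{1,a}=y_a,\qquad S_{2,a}=\frac12\sum_{j:\,a_j=a}\xi_j^2,\qquad T=\sum_j|\xi_j|^3\le\delta|\xi|^2.
\end{align*}
The integral of a function $g$ against the part of $\Delta$ near $t_a$ is $\sum_{i=0}^2S_{i,a}g^{(i)}(t_a)+\bigO(T\|g'''\|_\infty)$. Using this in both variables gives
\begin{align}\label{twobody}
\cE(\Delta)=\sum_{i,l=0}^2(-1)^l\sum_{a,b}w^{(i+l)}_{ab}S_{i,a}S_{l,b}+\bigO\big(T(|\nu|+|y|+|\xi|^2)\big).
\end{align}
Since $\sum_bw^{(2)}_{ab}=N\kappa_2$, the terms with $i,l\le1$ add up to $Q(\nu,y)-N\kappa_2|y|^2$. Also $n/n_a=N+\bigO(\delta)$ and $|\xi|^4\le n\sum_j\xi_j^4$. Therefore
\begin{align*}
R=\bigO\Big(\delta|y|^2+(|\nu|+|y|)|\xi|^2+n\sum_j\xi_j^4\Big).
\end{align*}
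As $Q$ is positive definite, the contribution of the middle term is at most $\frac14Q+\bigO(n\sum_j\xi_j^4)$. As $|y_a/n_a|\le\delta$, we have $n\sum_j\xi_j^4\le8n\sum_j\eta_j^4+\bigO(\delta^2|y|^2)$. So there is $C_0$ such that, for all small $\delta$,
\begin{align}\label{Rbound}
|R|\le\tfrac12Q(\nu,y)+C_0\,n\sum_j\eta_j^4\qquad\mbox{on }\mathcal B_n.
\end{align}

\paragraph{Gaussian estimates.} Fix the labels $a_j$, with $\max_a|\nu_a|\le\delta n$. Let $X_1,\ldots,X_n$ be independent centered Gaussians of variance $(\beta\kappa_2n)^{-1}$, and let $\bar X_a$ be their average over the cluster $a$. The vector $\eta_j=X_j-\bar X_{a_j}$ is independent of the $\bar X_a$. It has density proportional to $e^{-\beta\kappa_2n|\eta|^2/2}$ on a space of dimension $n-N$. We write $\mathbf E$ for the corresponding expectation. We claim that for small $\delta$, uniformly in the labels,
\begin{align}\label{UI}
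\mathbf E\Big[e^{\beta C_0n\sum_j\eta_j^4}\,\mathbf 1_{\{\max_j|\eta_j|\le2\delta\}}\Big]=\bigO(1).
\end{align}

Indeed, the event $\max_a|\bar X_a|\le1/n$ is independent of $\eta$, and its probability is bounded below. On this event, for large $n$, the condition $\max_j|\eta_j|\le2\delta$ implies $\max_j|X_j|\le3\delta$, and $n\sum_j\eta_j^4\le8n\sum_jX_j^4+1$. So it suffices to show that
\begin{align*}
\mathbf E\big[e^{Y}\mathbf 1_{\{|X_1|\le3\delta\}}\big]\le1+\bigO(n^{-1}),\qquad Y=8\beta C_0nX_1^4.
\end{align*}
If $72C_0\delta^2\le\kappa_2/4$, then $e^Y\le1+Ye^{\beta\kappa_2nX_1^2/4}$ for $|X_1|\le3\delta$. The last term has expectation $\bigO(n^{-1})$, which proves \eqref{UI}. We now fix $\delta$.

Let $n\to\infty$ in a fixed residue class modulo $N$, so that $\Gamma_n$ does not change, and fix $(\nu,y)\in\Gamma_n\times H$. Then $\max_j|\xi_j-X_j|$ is of order $n^{-1}$ in probability. By the law of large numbers,
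\begin{align}\label{LLN}
S_{2,a}\to\frac1{2N\beta\kappa_2},\qquad n\sum_j\xi_j^4\to\frac3{\beta^2\kappa_2^2},\qquad\max_j|\xi_j|\to0
\end{align}
in probability. Thus the error terms in \eqref{onebody} and \eqref{twobody} tend to $0$. The terms of \eqref{twobody} in which exactly one of $i,l$ equals $2$ also tend to $0$. This is because the matrices $(w^{(i+l)}_{ab})$ have constant row and column sums, while $\sum_a\nu_a=\sum_ay_a=0$. The term $i=l=2$ and the quartic term of \eqref{onebody} each tend to $\kappa_4/(4\beta^2\kappa_2^2)$. Since $n/n_a\to N$, we conclude that
\begin{align}\label{Rlimit}
R\to\frac{\kappa_4}{2\beta^2\kappa_2^2}\qquad\mbox{in probability.}
\end{align}

\paragraph{Evaluation of the integral.} For fixed labels, the Lebesgue measure in the coordinates \eqref{coordinates} is
\begin{align*}
\prod_jd\theta_j=\sqrt n\,dU\,d\xi=\frac{n}{\sqrt{N\prod_an_a}}\,dU\,dy\,d\eta,
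\end{align*}
where $d\xi$, $dy$ and $d\eta$ are the Euclidean measures on the respective subspaces. The density does not depend on $U$, which proves part (i) of Theorem \ref{thm:main}.

There are $n!/\prod_an_a!$ labelings with a given $\nu$. By Stirling's formula,
\begin{align*}
\frac{2\pi}{N}\cdot\frac{n!}{\prod_an_a!}\cdot\frac{n}{\sqrt{N\prod_an_a}}=N^n\Big(\frac Nn\Big)^{N-\frac32}(2\pi)^{\frac{3-N}2}s_n(\nu),
\end{align*}
where $s_n(\nu)\to1$ for fixed $\nu$, and $s_n(\nu)=\bigO(1)$ uniformly for $\max_a|\nu_a|\le\delta n$. Put
\begin{align*}
D_n=e^{-\frac\beta2(n^2E_N-nw(0))}N^n\bigg(\frac{2\pi}{\beta\kappa_2n}\bigg)^{\frac{n-N}{2}}\Big(\frac Nn\Big)^{N-\frac32}(2\pi)^{\frac{3-N}{2}}.
\end{align*}
Let $\mathcal C$ be an event that does not involve $U$ and is invariant under permutations of the points. By \eqref{defR},
\begin{align}\label{master}
\frac{Z_n}{D_n}\,\PP(\mathcal B_n\cap\mathcal C)=\sum_{\substack{\nu\in\Gamma_n\\ \max_a|\nu_a|\le\delta n}}\int_Hs_n(\nu)\,e^{-\frac\beta2Q(\nu,y)}\,\mathbf E\big[e^{-\frac\beta2R}\mathbf 1_{\mathcal B_n\cap\mathcal C}\big]dy.
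\end{align}
By \eqref{Rbound} and \eqref{UI}, we have $\mathbf E[e^{-\beta R}\mathbf 1_{\mathcal B_n}]=\bigO(e^{\beta Q/2})$. By the Cauchy--Schwarz inequality, the integrand in \eqref{master} is therefore
\begin{align}\label{dominate}
\bigO\Big(e^{-\frac\beta4Q(\nu,y)}\,\mathbf E[\mathbf 1_{\mathcal B_n\cap\mathcal C}]^{1/2}\Big).
\end{align}

First take $\mathcal C$ to be the sure event. For fixed $(\nu,y)$, the variables $e^{-\beta R/2}\mathbf 1_{\mathcal B_n}$ are bounded in $L^2$, and hence uniformly integrable. By \eqref{LLN} and \eqref{Rlimit}, the integrand in \eqref{master} converges pointwise to
\begin{align*}
e^{-\frac{\kappa_4}{4\beta\kappa_2^2}}\,e^{-\frac\beta2Q(\nu,y)}.
\end{align*}
By \eqref{dominate} and dominated convergence, it converges in $L^1(\Gamma_n\times H)$. Together with \eqref{local}, this proves \eqref{Zn} and part (ii) along each residue class of $n$, and therefore along the whole sequence. In particular, $Z_n/D_n$ is bounded away from $0$.

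It also follows from \eqref{master}, \eqref{dominate} and dominated convergence that the limits \eqref{LLN} hold in probability under \eqref{process}. For $g\in C^2(\T)$, Taylor's formula gives
\begin{align*}
\sum_jg(\theta_j)=\sum_a\Big[n_ag(U+t_a)+y_ag'(U+t_a)+S_{2,a}g''(U+t_a)\Big]+o(|\xi|^2)
\end{align*}
as $\max_j|\xi_j|\to0$. Since $|\xi|^2=2\sum_aS_{2,a}$, part (iii) follows.

We now prove Theorem \ref{thm:prob}. By \eqref{dominate}, the region $|\nu|+|y|>n^\epsilon$ contributes $\bigO(e^{-cn^{2\epsilon}})$ to \eqref{master}. Outside this region $y_a/n_a=\bigO(n^{-1+\epsilon})$. So $\max_j|\xi_j|>n^{-1/2+\epsilon}$ implies $\max_j|\eta_j|>\frac12n^{-1/2+\epsilon}$ for large $n$. Each $\eta_j$ is a centered Gaussian of variance at most $(\beta\kappa_2n)^{-1}$, so this event has Gaussian probability $\bigO(ne^{-cn^{2\epsilon}})$. Theorem \ref{thm:prob} follows from \eqref{local}, \eqref{master} and \eqref{dominate}.

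\paragraph{Unbounded potentials.} Let $\tilde w=\min(w,B)$, where $B$ exceeds every $w(t_a)$, and also exceeds $w(\pi)$ if $r<\pi$. Then $\tilde w$ is admissible. This is clear if $r=\pi$. If $r<\pi$, then $w$ decreases on $(r,\pi]$, and we may use the radius
\begin{align*}
\tilde r=\inf\{\theta\in(r,\pi]:w(\theta)<B\}.
\end{align*}
Every minimizer for $\tilde w$ is separated with respect to its radius, so it has the same energy for $w$ and for $\tilde w$. Since $w\ge\tilde w$, it is also a minimizer for $w$, and hence a rotation of $\omega_N$. Thus $\tilde w$ satisfies (H), with the same $N$, $E_N$, $\kappa_2$, $\kappa_4$ and $Q$.

The unnormalized density for $w$ is at most the one for $\tilde w$, and for small $\delta$ the two agree on $\mathcal B_n$. By \eqref{local} for $\tilde w$, the two partition functions have ratio $1+\bigO(e^{-cn})$, and the two laws are at total variation distance $\bigO(e^{-cn})$. All the asymptotic statements therefore pass from $\tilde w$ to $w$. The proof of part (i) did not use boundedness. This completes the proof of Theorems \ref{thm:prob} and \ref{thm:main}. \qed

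\end{document}
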